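\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Constant in Approximating the Discrete Sell or Hold Problem with Three Asset Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the discrete sell or hold problem (DSHP), $k$ assets are sold over two stages, and the second-stage scenarios are listed explicitly. Du showed that the problem is NP-hard with three asset values. We determine how well it can be approximated. For every fixed triple $V$ of distinct nonnegative rational values there is a constant $\gamma(V)>0$ such that, for every small fixed $\eps>0$, the ratio $1-(\gamma(V)+\eps)/\sqrt{k}$ is achievable in deterministic polynomial time, while the ratio $1-(\gamma(V)-\eps)/\sqrt{k}$ is NP-hard. The constant is the one in the asymptotic integrality gap of the natural linear relaxation. For unrestricted nonnegative values we prove the same two statements with an explicit constant, numerically about $0.1703$, and three values already suffice for the hardness.
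\end{abstract}

\section{Introduction}
A fund that has to raise cash by a given date must decide which of its holdings to sell at today's prices and which to keep until later prices are known. The {\it discrete sell or hold problem (DSHP)} of He, Ahmed and Nemhauser \cite{H12} is a two-stage model of this decision, in which $k$ out of $n$ assets are sold. They proved that it is NP-hard and gave a $\max\{\frac12,\frac kn\}$-approximation algorithm.

Du \cite{D14} asked what happens when prices are restricted to a few values, as in a one-period binomial model. With two values the problem is easy. The main theorem of \cite{D14} is that it is NP-hard with three values $V_S<V_M<V_L$, and a $V_M/V_L$-approximation is given for that case. The theorem concerns exact optimization, and the three values vary with the size of the instance. More recently, Zhou, Gu, Du and Sun \cite{Z26} gave a $(1-\delta)$-approximation for arbitrary nonnegative values in time $2^{O(\delta^{-2})}$ times a polynomial, and ruled out an FPTAS unless P${}={}$NP.

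These results leave open how small an error is possible in polynomial time. We show that, as a function of $k$, the best relative error is a constant times $1/\sqrt k$, and we identify the constant.
\begin{itemize}
\item Fix any rational triple $V=(V_S,V_M,V_L)$ with $0\le V_S<V_M<V_L$, and let $\gamma(V)$ be the integrality gap constant defined in (\ref{eq:gamma}). It is positive and finite. The ratio $1-\gamma'/\sqrt k$ is NP-hard for every fixed $0<\gamma'<\gamma(V)$ (Theorem \ref{thm:hard}), and is achievable in polynomial time for every fixed $\gamma'>\gamma(V)$ (Theorem \ref{thm:three}).
\item If all values in a fixed interval $[V_S,V_L]$ with nonnegative rational endpoints are allowed, the same holds with the explicit constant (\ref{eq:Gamma}). This constant is the supremum of $\gamma(V)$ over $V_M$, so three values are as hard as the whole interval. For unrestricted nonnegative values it is about $0.1703$ (Corollary \ref{cor:main}).
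\end{itemize}

Several ideas in the proofs have precedents. Barman, Fawzi and Ferm\'e \cite{BFF} matched LP rounding with NP-hardness for concave coverage problems. A hardness gap between zero and square-root deviations appears in the work of Charikar, Newman and Nikolov on discrepancy \cite{CNN}. Lemma \ref{lem:pack} is a packing variant of the hardness of finding long or Boolean vectors in polytopes and subspaces \cite{B02,BRS}. Attaining an integrality gap without knowing its value, by merging similar variables, is in the spirit of Raghavendra and Steurer \cite{RS09}.

Section \ref{sec:f} states the problem and two rounding lemmas. Section \ref{sec:c} proves the hardness result. Section \ref{sec:aa} gives the algorithm and a tight example, and Section \ref{sec:final} concludes.

\section{The Problem and Its Relaxation}\label{sec:f}
The assets are $A=\{1,\dots,n\}$, and $1\le k\le n$. Asset $i$ is worth $c_i\ge0$ at the first stage. It is worth $f_{ij}\ge0$ in scenario $j\in\{1,\dots,m\}$, which has probability $p_j$. All data are rational and listed explicitly. DSHP is the program
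\[
\begin{array}{lll}
\max&\sum_i c_ix_i+\sum_jp_j\sum_if_{ij}y_{ij}\\[2pt]
\text{s.t.}&\sum_ix_i+\sum_iy_{ij}=k&\text{for all }j,\\[2pt]
&x_i+y_{ij}\le1,\quad x_i\in\{0,1\},\quad y_{ij}\ge0&\text{for all }i,j.
\end{array}
\]
Its value is $\OPT$. The value of its relaxation to $x_i\in[0,1]$ is $\LP$. For a rational triple $V$ with $0\le V_S<V_M<V_L$, a {\it $V$-instance} is one with all $c_i,f_{ij}\in\{V_S,V_M,V_L\}$. Define
\begin{equation}\label{eq:gamma}
\gamma(V)=\limsup_{k\to\infty}\ \sup_I\ \sqrt k\left(1-\frac{\OPT(I)}{\LP(I)}\right),
\end{equation}
where $I$ ranges over the $V$-instances with $k$ sales and $\LP(I)>0$.

We write $u_+=\max\{u,0\}$, $[M]=\{1,\dots,M\}$ and $x(T)=\sum_{i\in T}x_i$. Sets are identified with their indicator vectors. When all values lie in $[V_S,V_L]$, we divide them by $V_L-V_S$ and then subtract
\[
s=\frac{V_S}{V_L-V_S}.
\]
From now on $c_i,f_{ij}\in[0,1]$, and the constant $sk$ is added to the revenue, so ratios are unchanged. The values of a $V$-instance become $0,a,1$, where $a=(V_M-V_S)/(V_L-V_S)$.

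Draw a scenario $j$ and a uniform $\tau\in[0,1]$. Call the assets in $H=\{i:f_{ij}>\tau\}$ {\it high} and those in $L=A\setminus H$ {\it low}. There are at most $m(n+1)$ possible sets $H$. The second stage is solved greedily, so the revenue of $x\in[0,1]^n$ with $x(A)\le k$ is $R(x)=\E_H R_H(x)$, where
\begin{align}
R_H(x)&=sk+c\cdot x+\min\{k-x(A),\,|H|-x(H)\}\label{eq:min}\\
&=sk+c\cdot x+|H|-x(H)-\bigl(x(L)+|H|-k\bigr)_+.\label{eq:plus}
\end{align}
We use these formulas on the whole cube. The slope of $R$ in $x_i$ lies in $[c_i-1,c_i]$, and equals $c_i-1\le0$ where $x(A)>k$. Hence $\LP$ and $\OPT$ are the maxima of $R$ over $[0,1]^n$ and $\{0,1\}^n$. Moreover, nothing is lost by setting $x_i=0$ when $c_i=0$, or $x_i=1$ when $c_i=1$.

The first lemma moves a fractional solution to a grid.

\begin{lemma}\label{lem:grid}
Let $k\ge5$ and let $N$ be a positive integer. In deterministic polynomial time one can find $z\in\{0,\frac1N,\dots,1\}^n$ with $z(A)\le k$ and $R(z)\ge\bigl(1-\frac1{N\sqrt k}\bigr)\LP$.
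\end{lemma}
\begin{proof}
Let $x$ be an optimal fractional solution with $x(A)\le k$. Put $\delta=1/(N\lceil\sqrt k\rceil)$ and $b=\delta k-1/N$. For $k\ge5$ we have $\delta b\ge 2/(9N^2)$. Write $N(1-\delta)x=u+w$ with $u$ integral and $w\in[0,1)^n$. For $Y\subseteq A$ let $z^Y=(u+Y)/N$. Let $\Psi(Y)$ be $R(z^Y)$ with the term $k-z^Y(A)$ in (\ref{eq:min}) replaced by the constant $(1-\delta)(k-x(A))+b$. Then $\Psi$ is submodular.

Let $Y$ contain each $i$ independently with probability $w_i$. Fix $H$, and put $h=|H|$ and $Z=z^Y(H)-(1-\delta)x(H)$. The modified minimum is at least $(1-\delta)$ times the minimum in $R_H(x)$, plus $\min\{b,\delta h-Z\}$. Since $\E Z=0$ and $\E Z^2\le h/(4N^2)\le4b\delta h$,
\[
2\,\E\min\{b,\delta h-Z\}\ge b+\delta h-\sqrt{(b-\delta h)^2+\E Z^2}\ge0.
\]
Thus $\E\Psi(Y)\ge(1-\delta)\LP$.

As a function of $w$, this expectation is computable by dynamic programming. It is linear in each coordinate, and convex when mass is moved between two coordinates. Pipage rounding \cite{AS04,CCPV} therefore finds a set $Y$ with $|Y|\le\lceil w(A)\rceil$ and $\Psi(Y)\ge(1-\delta)\LP$. For this set, $k-z^Y(A)$ is at least the positive constant that replaced it. Take $z=z^Y$.
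\end{proof}

Let $G$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put $\psi(\theta)=\varphi(\Phi^{-1}(\theta))$, with $\psi(0)=\psi(1)=0$. The integral of $G$ over its upper tail of probability $\theta$ is $\psi(\theta)$. It follows that $\psi(\theta)\le\sqrt\theta$, and that
\begin{equation}\label{eq:gauss}
\E(u+\sigma G)_+=\max_{0\le\theta\le1}\{\theta u+\sigma\psi(\theta)\}\qquad(u\in\mathbb R,\ \sigma\ge0).
\end{equation}

Suppose that $A$ is partitioned into $J$ classes $A_g$, and that $z$ has the constant value $q_g$ on $A_g$. For integers $0\le\kappa_g\le|A_g|$, let $X_\kappa$ be the union of independent uniformly random $\kappa_g$-subsets of the classes.

\begin{lemma}\label{lem:clt}
Fix $L\subseteq A$, let $\rho_g$ be the fraction of $A_g$ that lies in $L$, and put
\[
S^2=\sum_g|A_g|q_g(1-q_g)\rho_g(1-\rho_g).
\]
Then $X_\kappa(L)$ is distributed as a sum of independent Bernoulli variables. For all real $u$, the variable $Z=X_\kappa(L)-\E X_\kappa(L)$ satisfies
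\[
\bigl|\E(u+Z)_+-\E(u+SG)_+\bigr|\le1+\Bigl(J+\sum_g|\kappa_g-z(A_g)|\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
Every hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM82}. By \cite{G10}, a sum of independent centered variables $\xi_i$ with total variance $\sigma^2>0$ is within Wasserstein distance $\sum_i\E|\xi_i|^3/\sigma^2$ of $\sigma G$. For $Z$ this distance is at most $1$. A class with $|A_g|\ge2$ contributes
\[
\frac{|A_g|^2}{|A_g|-1}\,q'(1-q')\rho_g(1-\rho_g),\qquad q'=\frac{\kappa_g}{|A_g|},
\]
to $\sigma^2$. This is within $1+|\kappa_g-z(A_g)|$ of its term in $S^2$. Smaller classes contribute to neither. Finally, $|\sigma-S|\le|\sigma^2-S^2|^{1/2}$.
\end{proof}

\section{Hardness with Three Fixed Values}\label{sec:c}
Throughout this section $V$ is fixed. We first condense instances with a large integrality gap into a finite object. We then build hard instances from that object.

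\subsection{From Gap Instances to Patterns}
Consider finitely many classes $g$ with masses $\nu_g>0$ and densities $q_g\in(0,1]$, such that $t=\sum_g\nu_gq_g\in(0,1]$. A {\it type} consists of numbers $\rho_g\in[0,1]$, $\theta\in[0,1]$ and $D\in\mathbb R$ with
\[
\theta D=D_+\qquad\text{and}\qquad e:=1-t+D-\sum_g\nu_g(1-q_g)(1-\rho_g)\ge0.
\]
It describes a scenario in which a fraction $\rho_g$ of the $\nu_gk$ assets of class $g$ is low, and $ek$ further assets are high. The number $kD$ is the argument of the positive part in (\ref{eq:plus}), and $\theta$ is its multiplier. With each type we associate
\begin{gather*}
\sigma=\Bigl(\sum_g\nu_gq_g(1-q_g)\rho_g(1-\rho_g)\Bigr)^{1/2},\\
v=s+at+1-t+\min\{D,0\},\qquad \lambda_g=1-a-(1-\theta)\rho_g.
\end{gather*}
Note that $v\ge at>0$.

\begin{definition}
A pattern consists of classes with $0<q_g<1$ and $t<1$, and finitely many types $j$ with probabilities $p_j$, such that $\sum_jp_j\lambda_{jg}=0$ for every $g$. All of $\nu_g,q_g,\rho_{jg},\theta_j,D_j,p_j$ must be rational. The score of the pattern is $\Lambda/\bar v$, where $\Lambda=\sum_jp_j\sigma_j\psi(\theta_j)$ and $\bar v=\sum_jp_jv_j$.
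\end{definition}

\begin{proposition}\label{prop:pattern}
If $0<\gamma'<\gamma(V)$, there is a pattern whose score exceeds $\gamma'$.
\end{proposition}
\begin{proof}
Choose $\gamma'<\gamma_1<\gamma_2<\gamma(V)$, and a sequence of $V$-instances with $k\to\infty$ and relative gap $1-\OPT/\LP\ge\gamma_2/\sqrt k$.

We may assume that no asset has $c_i=1$. Indeed, there are fewer than $k$ such assets, since the gap is positive. Selling and deleting them leaves an instance with $k'\le k$ sales, the same difference $\LP-\OPT$, and relaxation value $\LP-(s+1)(k-k')\le(k'/k)\LP$. Its relative gap is at least $\gamma_2\sqrt k/k'\ge\gamma_2/\sqrt{k'}$. A relative gap is at most $1$, so $k'\to\infty$.

Fix an integer $N>1/(\gamma_2-\gamma_1)$. Take $z$ from Lemma \ref{lem:grid}, and set $z_i=0$ wherever $c_i=0$. Then $\OPT<(1-\gamma_1/\sqrt k)R(z)$. Consequently, for every random set $X$ there is a set $H$ with
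\begin{equation}\label{eq:bad}
R_H(z)-\E R_H(X)>\gamma_1R_H(z)/\sqrt k\ge0.
\end{equation}
Let $q_g=g/N$ and $A_g=\{i:z_i=q_g\}$ for $0\le g\le N$. The assets outside $A_0$ have $c_i=a$, and there are at most $Nk$ of them. Pass to a subsequence on which $|A_g|/k\to\nu_g$ for each $g\ge1$, and let $t=\sum_{g\ge1}\nu_gq_g\le1$.

First, $t>0$. Otherwise, round each $z(A_g)$ to a neighboring integer $\kappa_g$ at random, preserving its mean, and take $X=X_\kappa$. Then $\E X=z$ and $|X|=o(k)$. If $|H|\le k/2$, the left side of (\ref{eq:bad}) is zero by (\ref{eq:plus}). If $|H|>k/2$, it is at most $\E|X(L)-z(L)|=o(\sqrt k)$, while $R_H(z)\ge k/3$. Both cases contradict (\ref{eq:bad}) for large $k$.

Next, we consider types over the classes $g\ge1$ with $\nu_g>0$. Let $\mathcal D$ be the cone of real vectors $d$ indexed by these classes, with $d_N\le0$ if class $N$ is among them. We claim that for every $d\in\mathcal D$ there is a type with $D\le N$ and
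\begin{equation}\label{eq:type}
\lambda\cdot d+\sigma\psi(\theta)-\gamma_1v\ge0.
\end{equation}
Put $d_g=0$ for the other classes, and let $\kappa_g=\lfloor z(A_g)+d_g\sqrt k\rfloor$. These counts lie in $[0,|A_g|]$ for large $k$. Take $H$ from (\ref{eq:bad}) for $X=X_\kappa$. Let $\rho_g$ be the low fraction of $A_g$, and let $\Delta=z(L)+|H|-k$. By (\ref{eq:plus}) and Lemma \ref{lem:clt}, the left side of (\ref{eq:bad}) equals
\[
\sqrt k\sum_g(1-a-\rho_g)d_g+\E\bigl(\Delta+\sqrt k\,\rho\cdot d+\sqrt k\,\sigma G\bigr)_+-\Delta_++o(\sqrt k).
\]
By (\ref{eq:gauss}), for some $\theta\in[0,1]$ this is
\[
\sqrt k\bigl(\lambda\cdot d+\sigma\psi(\theta)\bigr)-(\Delta_+-\theta\Delta)+o(\sqrt k).
\]
Since it is positive, $0\le\Delta_+-\theta\Delta=O(\sqrt k)$. Pass to a subsequence on which $\rho$, $\theta$ and $\min\{\Delta/k,N\}$ converge, and call the last limit $D$. In the limit, $\theta D=D_+$. The condition $e\ge0$ follows from $\Delta=z(A)-k+\sum_{i\in H}(1-z_i)$ if $D<N$, and from $\sum_g\nu_g\le N$ if $D=N$. Finally $R_H(z)/k\to v$, so (\ref{eq:bad}) gives (\ref{eq:type}).

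The types with $D\le N$ form a compact set. Hence the convex hull $\mathcal C$ of their vectors $(\lambda,\sigma\psi(\theta)-\gamma_1v)$ is compact. By the minimax theorem with one compact side \cite{S58},
\[
\max_{(\lambda,w)\in\mathcal C}\ \inf_{d\in\mathcal D}(\lambda\cdot d+w)=\inf_{d\in\mathcal D}\ \max_{(\lambda,w)\in\mathcal C}(\lambda\cdot d+w)\ge0.
\]
So some finite mixture of types has $\Lambda\ge\gamma_1\bar v$, $\sum_jp_j\lambda_{jg}=0$ for $g<N$, and $\sum_jp_j\lambda_{jN}\le0$ if class $N$ is present. Multiplying all $\rho_{jN}$ by a suitable common factor in $(0,1]$ makes the last sum zero. As $q_N=1$, this changes none of $e_j,\sigma_j,v_j$.

It remains to obtain strict inequalities and rational data. Multiply all $\nu_g$ by a factor slightly below $1$, keeping $\rho_{jg},\theta_j,D_j$. Now $t<1$, all $e_j>0$, and still $\Lambda>\gamma'\bar v$. Fix a rational $0<\omega<\min\{a,\frac12\}$ with $2\omega\sum_g\nu_g<1-t$. Replace all data by nearby rationals, with every $q_g<1$ and with $\theta_jD_j=(D_j)_+$ preserved. The vector $\sum_jp_j\lambda_j$ is then rational and as small as we wish. Every choice
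\[
\rho_g\in[1-2\omega,1],\qquad 1-\theta=\frac{1-a}{1-\omega},\qquad D=0
\]
is a type, with $\lambda_g=(1-\theta)(1-\omega-\rho_g)$. These vectors fill a fixed neighborhood of $0$. Mixing in one such rational type with a small rational probability restores $\sum_jp_j\lambda_j=0$ and keeps the score above $\gamma'$.
\end{proof}

\subsection{A Hard Packing Problem}
A {\it Label Cover} instance is a bipartite graph without isolated vertices, with a map $\pi_{uv}:[K]\to[K]$ on each edge $(u,v)$. A labeling $\chi$ of the vertices satisfies that edge if $\pi_{uv}(\chi(u))=\chi(v)$. For every $\eta>0$ there are a constant $K\ge2$ and a polynomial-time reduction from 3SAT to Label Cover with the following property \cite{ALMSS,R98}. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction of them.

\begin{lemma}\label{lem:pack}
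Fix finitely many rationals $q_g\in(0,1)$ and $\eta>0$. From a 3SAT formula one can compute in polynomial time an integer $M$, larger than any prescribed constant, and for each $g$ a list $\mathcal T_g$ of $O(M)$ pairs $(T,b)$. Here $T\subseteq[M]$, $b$ is an integer, and $0\le b\le|T|=O(1)$. For each $g$ the following hold.
\begin{enumerate}
\item[(i)] The sets of some pairs in $\mathcal T_g$ partition $[M]$, and the bounds $b$ of these pairs sum to $q_gM$.
\item[(ii)] If the formula is satisfiable, some $y\in\{0,1\}^M$ has $y([M])=q_gM$ and $y(T)\le b$ for all $(T,b)\in\mathcal T_g$.
\item[(iii)] If it is unsatisfiable, every $y\in[0,1]^M$ with $y([M])\ge q_gM-M^{-1}$ and $y(T)\le b+M^{-2}$ for all $(T,b)\in\mathcal T_g$ satisfies
\[
\frac1M\sum_iy_i(1-y_i)\ge q_g(1-q_g)-2\eta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take the Label Cover instance for $\eta$, using disjoint copies to make it large. Choose an integer $Q$ such that all $q_gQ$ are integers and $2QK\le\eta Q^K$. Write $q=q_g$. The coordinates of $y$ are divided into the following parts, each with an upper bound on its sum:
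\begin{itemize}
\item for each vertex $w$, coordinates $\mu_{w,i}$ for $i\in[K]$, with bound $1$;
\item for each vertex, $(Q-1)K$ padding coordinates, with bound $qQK-1$;
\item for each edge $(u,v)$, coordinates $y_{uv,\omega}$ for $\omega\in[Q]^K$, with bound $qQ^K$.
\end{itemize}
Their total number $M$ does not depend on $g$, and (i) holds. For each edge, each $i$ and each $\omega$, add the constraints
\[
\mu_{u,i}+\sum_{i'\ne\pi_{uv}(i)}\mu_{v,i'}\le1,\qquad
y_{uv,\omega}+\sum_{i':\,\omega_{i'}>qQ}\mu_{u,i'}\le1.
\]

Given a labeling $\chi$ that satisfies all edges, let $\mu_w$ be the indicator of $\chi(w)$. Let $y_{uv,\omega}=1$ exactly when $\omega_{\chi(u)}\le qQ$, and fill each padding part to its bound. This proves (ii).

Under the hypotheses of (iii), the sum of each part is within $2/M$ of its bound. The added constraints therefore give
\[
\mu_{u,i}\le\mu_{v,\pi_{uv}(i)}+O(1/M),\qquad
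y_{uv,\omega}\le\sum_{i:\,\omega_i\le qQ}\mu_{u,i}+O(1/M).
\]
Label the vertices $w$ independently, with probabilities proportional to $\mu_w$. By the first inequality, $(u,v)$ is satisfied with probability at least $\|\mu_u\|_2^2-O(1/M)$. So the average of $\|\mu_u\|_2^2$ over the edges is at most $\eta+O(1/M)$. By the second inequality, for uniform $\omega$,
\[
\E_\omega\, y_{uv,\omega}^2\le q^2+q(1-q)\|\mu_u\|_2^2+O(1/M).
\]
At most $\eta M$ coordinates belong to vertices. Hence the mean square of all coordinates is at most $q^2+\frac54\eta+O(1/M)$. Their mean is at least $q-M^{-2}$, and (iii) follows for large $M$.
\end{proof}

Limited independence will keep the number of scenarios polynomial. We need the following standard consequence of the method of moments.

\begin{lemma}\label{lem:lim}
For all $\eta,C>0$ there is an integer $\ell\ge2$ with the following property. Let $Z$ be a sum of $\ell$-wise independent centered variables bounded by $C$ in absolute value, and let $\sigma^2=\E Z^2$. Then for all real $u$,
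\[
\E(u+Z)_+\ge\E(u+\sigma G)_+-\eta\sigma-\ell.
\]
\end{lemma}
\begin{proof}
Suppose that there is a counterexample for each $\ell$. Since $\E(u+Z)_+\ge u_+\ge\E(u+\sigma G)_+-\sigma$, it has $\sigma>\ell$. Each fixed moment of $Z/\sigma$ eventually equals that of a fully independent sum with summands bounded by $C/\sigma\to0$. It therefore tends to the corresponding moment of $G$. Thus $Z/\sigma\to G$ in distribution. As second moments are bounded, the convergence also holds in Wasserstein distance. This is a contradiction, because the positive part is $1$-Lipschitz.
\end{proof}

\subsection{The Reduction}
The assets will be arranged in blocks, one for each packing variable. Selling only whole blocks avoids all fluctuation in the second stage. A small share of test scenarios enforces the packing constraints. For an unsatisfiable formula these force most blocks to be split, and the full rounding loss appears.

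Fix a pattern and a small rational $\eta>0$. Choose an integer $P$ such that $P_g=P\nu_g$, $P_g\rho_{jg}$, $Pe_j$ and $Pt$ are all integers, and $P_g\ge1/\eta\ge2$. Take $\ell$ from Lemma \ref{lem:lim} with $C=\max_gP_g$. Given a formula, apply Lemma \ref{lem:pack} with $M$ sufficiently large in terms of all these constants. Choose a prime $r\in[M^{10},2M^{10}]$, and put
\[
k=PrM,\qquad B_g=P_gr=\nu_gk/M.
\]
Class $A_g$ consists of $M$ {\it blocks}, indexed by $[M]$. Each block is a copy of $[P_g]\times\mathbb Z_r$, and its $B_g$ assets have first-stage value $a$. There are also $k\max\{1,\max_je_j\}$ {\it dummy} assets of first-stage value $0$. In each scenario, high assets have value $1$ and all others have value $0$.
\begin{itemize}
\item {\it Main scenarios}, of total probability $1-\eta$. Choose a type $j$ with probability $p_j$, and a uniform $\xi\in\mathbb Z_r$. Split every block into the $r$ {\it lines} $\{(i,w+\xi i):i\in[P_g]\}$, $w\in\mathbb Z_r$. In each line of class $g$, a uniformly random subset of size $\rho_{jg}P_g$ is low and the rest is high. These choices are $\ell$-wise independent over all lines. In addition, $e_jk$ dummies are high.
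\item {\it Test scenarios}, of total probability $\eta$. With conditional probability $1-a/2$, exactly $(1-t)k$ dummies are high. Otherwise, choose $(g,T,b)$ uniformly among all triples with $(T,b)\in\mathcal T_g$. The high assets are then the blocks of $A_g$ indexed by $T$, together with $(1-t)k-B_g(|T|-b)$ dummies.
\end{itemize}
The last number is nonnegative for large $M$, since $t<1$ and $|T|=O(1)$.

The $\ell$-wise independent choices need only a polynomial sample space. For a prime alphabet size, evaluate a random polynomial of degree less than $\ell$ at distinct points of an extension field, and take traces. Products of such spaces give any fixed alphabet size, in particular a common multiple of the numbers $\binom{P_g}{\rho_{jg}P_g}$. All scenario probabilities have a common denominator of polynomial size. By repeating scenarios we can make them equally likely.

\begin{theorem}\label{thm:hard}
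Fix rational values $0\le V_S<V_M<V_L$ and $0<\gamma'<\gamma(V)$. It is NP-hard to approximate DSHP on $V$-instances within the ratio $1-\gamma'/\sqrt k$, even when the scenarios are equally likely.
\end{theorem}
\begin{proof}
Use the construction above with a pattern from Proposition \ref{prop:pattern}. It suffices to consider first-stage sets $X$ without dummies. Let $y_{g,i}$ be the fraction of block $i$ of $A_g$ that lies in $X$. Put $d_g=X(A_g)-q_g\nu_gk$ and $\bar d=\sum_gd_g$. Write $R=(1-\eta)R_{\rm main}+\eta R_{\rm test}$.

Let $v_0=s+at+1-t$. By (\ref{eq:min}), the test $(g,T,b)$ gives revenue
\[
kv_0-(1-a)\bar d-\bigl(B_g(y_g(T)-b)-\bar d\,\bigr)_+.
\]
The test with only dummies gives $kv_0-(1-a)\bar d-(-\bar d)_+$. Therefore
\begin{equation}\label{eq:test}
\begin{split}
R_{\rm test}(X)=kv_0&-(1-a)\bar d_+-\frac a2(-\bar d)_+\\
&-\frac a2\,\E_{(g,T,b)}\bigl(B_g(y_g(T)-b)-\bar d\,\bigr)_+.
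\end{split}
\end{equation}

Let $z$ equal $q_g$ on $A_g$ and $0$ on the dummies. In a main scenario of type $j$, the definition of $e_j$ gives $z(L)+|H|-k=kD_j$ and $R_H(z)=kv_j$. Put
\[
u_j=kD_j+\sum_g\rho_{jg}d_g,\qquad Z_j=X(L)-\sum_g\rho_{jg}X(A_g).
\]
The variable $Z_j$ has mean zero for each $\xi$. By (\ref{eq:plus}) and $\theta_jD_j=(D_j)_+$, the expected revenue of $X$ under type $j$ is $kv_j-\lambda_j\cdot d+\theta_ju_j-\E(u_j+Z_j)_+$. Since $\sum_jp_j\lambda_j=0$,
\begin{equation}\label{eq:main}
R_{\rm main}(X)=k\bar v-\sum_jp_j\bigl(\E(u_j+Z_j)_+-\theta_ju_j\bigr)\le k\bar v.
\end{equation}
Let $R^*=k((1-\eta)\bar v+\eta v_0)$.

Suppose first that the formula is satisfiable. Sell the whole blocks given by Lemma \ref{lem:pack}(ii). Then all $d_g$ and $Z_j$ vanish, and all packing constraints hold. By (\ref{eq:test}) and (\ref{eq:main}), the revenue is $R^*$.

Now suppose that the formula is unsatisfiable. We claim that every $X$ satisfies
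\begin{equation}\label{eq:no}
R(X)\le R^*-\bigl(\Lambda-O(\sqrt\eta)\bigr)\sqrt k.
\end{equation}
Here and below $O(\cdot)$ depends only on the pattern, while $O_\eta(\cdot)$ may also depend on $\eta$.

We may assume $R_{\rm test}(X)\ge kv_0-\Lambda\sqrt k/\eta$, since otherwise (\ref{eq:no}) follows from (\ref{eq:main}). Then (\ref{eq:test}) gives $|\bar d|=O_\eta(\sqrt k)$. As there are $O_\eta(M)$ tests and $k\ge M^{11}$, it also gives
\[
y_g(T)-b\le O_\eta(M^2/\sqrt k)\le M^{-3}
\]
for every test. By Lemma \ref{lem:pack}(i), $y_g([M])-q_gM\le M^{-2}$ for every $g$. The sum of these differences with weights $\nu_g$ is $\bar dM/k$, whose absolute value is at most $M^{-2}$. So each difference is at least $-O(M^{-2})\ge-M^{-1}$. Lemma \ref{lem:pack}(iii) now applies to every class, and yields
\[
W_j:=\sum_gB_g\rho_{jg}(1-\rho_{jg})\sum_{i\in[M]}y_{g,i}(1-y_{g,i})\ge\bigl(\sigma_j^2-O(\eta)\bigr)k.
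\]

For a line, let $Y$ be the fraction of its assets that lie in $X$. Define
\[
W_{j,\xi}=\sum_g\ \sum_{\text{lines of slope $\xi$ in }A_g}P_g\rho_{jg}(1-\rho_{jg})\,Y(1-Y).
\]
By the hypergeometric variance formula, the variance of $Z_j$ given $\xi$ lies between $W_{j,\xi}$ and $2W_{j,\xi}$. By concavity within each block, $W_{j,\xi}\le W_j=O(k)$. When $w$ and $\xi$ are uniform, the points of a line are pairwise independent. Thus $Y$ has variance at most $1/P_g\le\eta$, and its mean is the density of $X$ in the block. This gives $\E_\xi(W_j-W_{j,\xi})=O(\eta k)$, and hence
\[
\E_\xi\sqrt{W_{j,\xi}}\ge\sqrt{W_j}-\sqrt{\E_\xi(W_j-W_{j,\xi})}\ge\bigl(\sigma_j-O(\sqrt\eta)\bigr)\sqrt k.
\]
Apply Lemma \ref{lem:lim} and (\ref{eq:gauss}) for each $\xi$, and average. Since $\ell\le\eta\sqrt k$ for large $M$,
\[
\E(u_j+Z_j)_+-\theta_ju_j\ge\bigl(\sigma_j\psi(\theta_j)-O(\sqrt\eta)\bigr)\sqrt k.
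\]
Together with (\ref{eq:main}) and $R_{\rm test}(X)\le kv_0$, this proves (\ref{eq:no}).

We have $\Lambda/\bar v>\gamma'$ and $R^*=(\bar v+O(\eta))k$. So, for a small enough fixed $\eta$, an unsatisfiable formula gives $\OPT<(1-\gamma'/\sqrt k)R^*$, while a satisfiable one gives $\OPT\ge R^*$.
\end{proof}

\section{A Matching Approximation Algorithm}\label{sec:aa}
The algorithm uses the relaxation only to group the assets. It then searches for the best number of assets to sell from each group. Fix $\eps>0$, let $N=\lceil2/\eps\rceil$, and let $k_0\ge5$ be a sufficiently large constant. It depends on $\eps$ and $V$ in Theorem \ref{thm:three}, and on $\eps$ and $s$ in Theorem \ref{thm:all}.

\begin{algorithm}[ht]
\caption{Rounding by classes}
\begin{algorithmic}[1]
\STATE If $k<k_0$, try all first-stage sets of size at most $k$ and return the best.
\STATE Compute $z$ by Lemma \ref{lem:grid}. Partition $A$ into classes $A_g$ according to $z_i$. If there are at most three first-stage values, split the classes further according to $c_i$.
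\STATE Among all count vectors $\kappa$ with $\sum_g\kappa_g\le k$, find one that maximizes $\E R(X_\kappa)$.
\STATE By conditional expectations, find a set $X$ with these counts and $R(X)\ge\E R(X_\kappa)$.
\STATE Sell $X$ at the first stage. In each scenario, sell the best $k-|X|$ remaining assets.
\end{algorithmic}
\end{algorithm}

There are $J\le3(N+1)$ classes, and so at most $(k+1)^J$ count vectors. For each $H$, the law of $X_\kappa(H)$ is a convolution of hypergeometric laws. Up to a shift, this remains true after some assets have been decided. Thus Algorithm 1 runs in deterministic polynomial time.

\subsection{Three Values}
\begin{theorem}\label{thm:three}
For fixed rational $0\le V_S<V_M<V_L$ and fixed $\eps>0$, Algorithm 1 has approximation ratio at least $1-(\gamma(V)+\eps)/\sqrt k$ on $V$-instances.
\end{theorem}
\begin{proof}
Let $k\ge k_0$. For the analysis only, form an instance $I'$ by permuting the second-stage values uniformly at random within each class. It is again a $V$-instance. Both $c$ and $z$ are constant on classes. So $z$ has revenue $R(z)$ in $I'$, and a set with counts $\kappa$ has revenue $\E R(X_\kappa)$ in $I'$. The algorithm therefore obtains at least $\OPT(I')$. By (\ref{eq:gamma}), if $k_0$ is large enough, then
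\[
\OPT(I')\ge\Bigl(1-\frac{\gamma(V)+\eps/2}{\sqrt k}\Bigr)R(z).
\]
Lemma \ref{lem:grid} completes the proof.
\end{proof}

\subsection{Arbitrary Values}
Let $w(\rho)=\rho\sqrt{(1-\rho)/(1+\rho)}$. For $s\ge0$ define
\begin{equation}\label{eq:Gamma}
\Gamma(s)=\sup_{0<\rho,\theta<1}\ \frac{w(\rho)\,\psi(\theta)}{s+1-\rho^2+\theta\rho^2}.
\end{equation}
The denominator is at least $2\rho\sqrt{(1-\rho^2)\theta}$, so $0<\Gamma(s)\le\frac12$. The function $w$ comes from the following bound on the variance.

\begin{lemma}\label{lem:var}
In the setting of Lemma \ref{lem:clt}, suppose that $|H|=(1-\rho^2)B$ and $z(L)\le\rho^2B$ for some $B>0$ and $\rho\in[0,1]$. Then $S\le w(\rho)\sqrt B$.
\end{lemma}
\begin{proof}
Put $\alpha=(1-\rho)^2/(1+\rho)$ and $\beta=\rho^3/(1+\rho)^2$. We claim that for all $q,\pi\in[0,1]$,
\[
q(1-q)\pi(1-\pi)-\alpha q(1-\pi)\le\beta\pi.
\]
This is clear if $\pi\le\alpha$. Otherwise the maximum of the left side over $q$ is $(1-\pi)(\pi-\alpha)^2/(4\pi)$, and
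\[
4\beta\pi^2-(1-\pi)(\pi-\alpha)^2=(\pi-1+\rho)^2\Bigl(\pi-\frac{\alpha}{1+\rho}\Bigr)\ge0.
\]
Take $q=q_g$ and $\pi=1-\rho_g$, multiply by $|A_g|$, and sum over $g$. This gives
\[
S^2\le\alpha z(L)+\beta|H|\le\bigl(\alpha\rho^2+\beta(1-\rho^2)\bigr)B=w(\rho)^2B.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:all}
Fix $s\ge0$ and $\eps>0$. Suppose that all values lie in an interval $[V_S,V_L]$ with $V_S/(V_L-V_S)=s$. Then Algorithm 1 has approximation ratio at least $1-(\Gamma(s)+\eps)/\sqrt k$. For $k\ge k_0$ this also holds relative to $\LP$. The case $s=0$ covers all instances with nonnegative values.
\end{theorem}
\begin{proof}
Let $k\ge k_0$, $\Gamma=\Gamma(s)$ and $\delta=(\Gamma+\eps/2)/\sqrt k$. Round each $(1-\delta)z(A_g)$ to a neighboring integer $\kappa_g$ at random, preserving its mean, and let $X=X_\kappa$. Then $\E X=(1-\delta)z$ and $|X|\le(1-\delta)k+J\le k$. The algorithm obtains at least $\E R(X)$. By Lemma \ref{lem:grid}, it suffices to prove that for every $H\subseteq A$,
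\begin{equation}\label{eq:goal}
\E R_H(X)\ge(1-\delta)R_H(z).
\end{equation}

Write $h=|H|$. If $z(L)+h>k+1$, moving an asset from $H$ to $L$ leaves $R_H(z)$ unchanged and does not increase $R_H(X)$. So we may assume $z(L)+h\le k+1$. With $Z=X(L)-\E[X(L)\mid\kappa]$ we have
\[
X(L)+h-k\le(1-\delta)\bigl(z(L)+h-k\bigr)+Z+J-\delta(k-h).
\]
By (\ref{eq:plus}), inequality (\ref{eq:goal}) follows once we show, for each outcome of $\kappa$, that
\begin{equation}\label{eq:tail}
\E\bigl(Z+J-\delta(k-h)\bigr)_+\le\delta(sk+h).
\end{equation}

Suppose first that $h\le\Gamma^4k/32$. Then $\delta(k-h)-J\ge\delta k/2$ for large $k$. Given $\kappa$, the variable $-Z=X(H)-\E X(H)$ is a centered sum of independent Bernoulli variables with variance at most $h$. Hence $\E Z^4\le3h^2+h\le4h^2$. The left side of (\ref{eq:tail}) is at most
\[
\frac{\E Z^4}{(\delta k/2)^3}\le\frac{32h^2}{(\delta k)^3}\le\delta h.
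\]

Now suppose that $h>\Gamma^4k/32$. Define $\rho\in[0,1]$ by $h=(1-\rho^2)(k+1)$. Lemma \ref{lem:var} gives $S\le w(\rho)\sqrt{k+1}$. Also $k-h=\rho^2k+O(1)$ and $\sum_g|\kappa_g-z(A_g)|=O(\sqrt k)$. By Lemma \ref{lem:clt} and (\ref{eq:gauss}), the left side of (\ref{eq:tail}) is at most
\[
\sqrt k\max_{0\le\theta\le1}\bigl\{w(\rho)\psi(\theta)-\Gamma\theta\rho^2\bigr\}+O(k^{1/4}).
\]
By (\ref{eq:Gamma}) and continuity, the maximum is at most $\Gamma\cdot(s+1-\rho^2)$. The whole expression is thus at most $\Gamma\cdot(sk+h)/\sqrt k+O(k^{1/4})$. For large $k$, the error term is smaller than $\eps h/(2\sqrt k)$. This proves (\ref{eq:tail}).
\end{proof}

\subsection{A Tight Example}
It remains to show that three values can force this loss.

\begin{proposition}\label{prop:ex}
Let $\rho,\theta\in(0,1)$ be rational numbers with $\rho(1-\theta)=1-a$. Then
\[
\frac{w(\rho)\psi(\theta)}{s+1-\rho^2+\theta\rho^2}\le\gamma(V)\le\Gamma(s).
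\]
In particular, $0<\gamma(V)<\infty$ for every $V$, and the supremum of $\gamma(V)$ over rational $V_M\in(V_S,V_L)$ is $\Gamma(s)$.
\end{proposition}
\begin{proof}
The upper bound follows from Theorem \ref{thm:all}. For the lower bound, let $k\to\infty$ through values for which $n=(1+\rho)k$ and $\rho n$ are integers. All $n$ assets have first-stage value $a$. At the second stage, a uniformly random set $L$ of $\rho n$ assets has value $0$, and the others have value $1$.

Let $z$ be constantly $q=\rho/(1+\rho)$. Then $z(L)+|H|=k$ in every scenario, and $R(z)=(s+1-\rho^2+\theta\rho^2)k$. For a set $X$ of size $qn+d$, formula (\ref{eq:plus}) gives
\[
R(z)-R(X)=\E(\rho d+Z)_+-\theta\rho d,\qquad Z=X(L)-\rho|X|.
\]
If $|d|>k^{2/3}$, Jensen's inequality bounds this below by $\min\{\theta,1-\theta\}\rho k^{2/3}$. Otherwise, note that $X(L)$ has the same law when $L$ is fixed and $X$ is random. Lemma \ref{lem:clt} applies with one class and $S^2=nq(1-q)\rho(1-\rho)=w(\rho)^2k$. By (\ref{eq:gauss}), the difference is at least $w(\rho)\psi(\theta)\sqrt k-O(k^{1/3})$. Since $\LP\ge R(z)$, the lower bound follows.

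Every rational $a\in(0,1)$ admits such a pair $(\rho,\theta)$. Conversely, every rational pair in $(0,1)^2$ arises from some rational $a$. This gives the last two assertions.
\end{proof}

Theorems \ref{thm:hard} and \ref{thm:all} and Proposition \ref{prop:ex} together give the following.

\begin{corollary}\label{cor:main}
Fix rationals $0\le V_S<V_L$, let $s=V_S/(V_L-V_S)$, and fix $0<\eps<\Gamma(s)$. DSHP with values in $[V_S,V_L]$ can be approximated within $1-(\Gamma(s)+\eps)/\sqrt k$ in deterministic polynomial time. The ratio $1-(\Gamma(s)-\eps)/\sqrt k$ is NP-hard, already for three fixed values in this interval and equally likely scenarios. For unrestricted nonnegative values, both statements hold with $\Gamma(0)$.
\end{corollary}

A numerical evaluation, which the proofs do not use, gives $\Gamma(0)\approx0.1703$ near $\rho=0.84$ and $\theta=0.31$. This corresponds to $V_S=0$ and $V_M\approx0.42V_L$. For a sale of $100$ assets and small $\eps$, the guarantee is then above $98\%$ whatever the prices and the size of the portfolio. The guarantees of \cite{H12} and \cite{D14} do not tend to $1$ as $k$ grows. The scheme of \cite{Z26} reaches any accuracy, but its time bound at accuracy of order $1/\sqrt k$ is exponential in $k$.

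\section{Conclusion}\label{sec:final}
Unless P${}={}$NP, the best relative error achievable in polynomial time for DSHP with three fixed nonnegative rational values is $\gamma(V)/\sqrt k$, up to an arbitrarily small change in the constant. Allowing all values between the smallest and the largest gives the explicit constant $\Gamma(s)$, which three values already approach.

Some questions remain. For a general middle value we have only the bounds of Proposition \ref{prop:ex} on $\gamma(V)$, and an explicit formula would be of interest. The exponent of our running time depends on $\eps$, and in Theorem \ref{thm:three} we have no explicit bound on $k_0$. Finally, our proofs cover two stages only, and we do not know the sharp constant for more stages.

\end{document}
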